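# The Limits of Adaptive Regret in the Hedge Setting

Claude

*Autonomous unpublished manuscript*

## Abstract

Adamskiy, Koolen, Chernov and Vovk (2016) proved that under mix loss the worst-case adaptive regret of every algorithm is dominated by that of some instance of Fixed Share. We ask what replaces this theorem in the Hedge setting, where $N$ experts have losses in $[0,1]$. We give an explicit family of bounds, indexed like Fixed Share by a sequence of rates. The worst-case adaptive regret of every algorithm is at least one of these bounds, and each bound is guaranteed by some algorithm. Both statements hold up to an additive $O(\sqrt{n\ln\ln(8Nt/n)})$ on an interval of length $n$ that ends at time $t$.

This yields the sharp constants for strongly adaptive regret. A single algorithm has regret at most
$$\frac{\sqrt n}{2}\Big(\sqrt{\ln(t/n)}+\sqrt{\ln(t/n)+2\ln N}\Big)+O\big(\sqrt{n\ln\ln 8N}\big)$$
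on all such intervals. Any algorithm with regret $O(\sqrt{t\ln N})$ on $[1,t]$ can be made to suffer this much, up to an error of the same order, on some subinterval of each length $n\ge(\ln Nt)^{3/2}$. In particular, the bounds that Fixed Share gives for individual lengths cannot hold together. For fixed $N$ and a growing horizon, the least factor by which they must be multiplied tends to $\sqrt2$.

**Keywords:** online learning, adaptive regret, Hedge setting, Fixed Share, lower bounds

## 1. Introduction

In the Hedge setting (Freund and Schapire, 1997) Learner repeatedly distributes his weight over $N$ experts and suffers the weighted average of their losses, which lie in $[0,1]$. His regret over $T$ trials can be kept below $\sqrt{T\ln N/2}$, and this constant is asymptotically optimal (Cesa-Bianchi et al., 1997). *Adaptive* regret (Littlestone and Warmuth, 1994; Hazan and Seshadhri, 2009) compares Learner with the best expert on every time interval.

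For mix loss, Adamskiy et al. (2016) described all achievable adaptive regret guarantees. The optimal ones are exactly those of Fixed Share (Herbster and Warmuth, 1998) with time-varying switching rates. They also noted that their upper bounds transfer to the Hedge setting through Hoeffding's inequality. On subintervals of $[1,T]$ of length $n$ the transfer gives about $\sqrt{n\ln(NT)/2}$, provided that the learning rate is tuned to $n$. Their lower bounds use infinite losses and do not transfer.

*Strongly adaptive* algorithms (Daniely et al., 2015) handle all lengths at once, and regret $O(\sqrt{n\ln(NT)})$ is achievable (Luo and Schapire, 2015; Jun et al., 2017). For convex optimisation with noisy gradients, Aggarwal (2026) has upper and lower bounds with $\ln(T/n)$ in place of $\ln T$. These results determine rates up to constant factors. To our knowledge, neither the optimal constants nor the set of achievable guarantees has been identified for the Hedge setting.

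**Our results.** We make three contributions.

1. To each sequence $\alpha$ of nonnegative rates we attach an explicit guarantee $\Phi_\alpha$. We construct an algorithm that meets it up to $O(\sqrt{n\ln\ln(8Nt_2/n)})$ on every interval $[t_1,t_2]$ of length $n$ (Theorem 4).
2. We prove that the worst-case adaptive regret of any algorithm is at least $\Phi_\alpha-41\sqrt n$ on all intervals, for some $\alpha$ (Theorem 8). The rates are the increments of the algorithm's worst-case classical regret to one expert.
3. We deduce the optimal strongly adaptive regret and the asymptotic factor by which the transferred Fixed Share bounds fail to hold together. We also show what short intervals gain when long ones are sacrificed (Corollaries 10–12).

The most useful special case is the bound
$$\Gamma(n,T):=\frac{\sqrt n}{2}\left(\sqrt{\ln\frac Tn}+\sqrt{\ln\frac Tn+2\ln N}\right).\tag{1}$$
Among algorithms with classical regret $O(\sqrt{T\ln N})$, the best possible regret on subintervals of $[1,T]$ of length $n\ge(\ln NT)^{3/2}$ is $\Gamma(n,T)\pm O(\sqrt{n\ln\ln 8N})$. One algorithm attains this for all $n$ and $T$. For fixed $N$ the answer is $\sqrt{n\ln(T/n)}\pm O(\sqrt n)$. For $n<T$, (1) is strictly smaller than the sum of this price of adaptivity and the classical regret $\sqrt{n\ln N/2}$.

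**Outline.** Section 2 fixes the protocol and defines $\Phi_\alpha$. Section 3 presents the algorithm. Section 4 contains the lower bound and its consequences. Three technical lemmas are proved in the appendices.

## 2. Setup

---
**Protocol 1** The Hedge setting

**for** $t=1,2,\dots$ **do**

1. Learner chooses a probability vector $u_t$ on $N\ge2$ experts.
2. Reality chooses $\ell_t\in[0,1]^N$.
3. Learner suffers $\langle u_t,\ell_t\rangle$.

---

For an interval $I=[t_1,t_2]$ of $|I|$ trials, put
$$L^i_I:=\sum_{t\in I}\ell^i_t,\qquad R^i_I:=\sum_{t\in I}\langle u_t,\ell_t\rangle-L_I^i,\qquad R_I:=\max_iR^i_I .$$
We use the terminology of Adamskiy et al. (2016). The *worst-case adaptive regret* of an algorithm maps $I$ to the supremum of $R_I$ over all data. A *guarantee* is a function of intervals, and it is *realisable* if it bounds the worst-case adaptive regret of some algorithm from above.

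Algorithms are deterministic. This also covers the expected regret of a randomised algorithm on fixed data, since one may play its mean weights. The letter $C$ denotes an absolute constant that may change from line to line. It never depends on $N$.

Fixed Share with switching rate $1/T$ has mix-loss regret at most $\ln(NT)+1$ on every subinterval of $[1,T]$ (Adamskiy et al., 2016, Corollary 5). Run on the losses $\eta\ell_t$, it therefore has $R_I\le(\ln(NT)+1)/\eta+\eta|I|/8$ by Hoeffding's inequality (cf. Cesa-Bianchi et al., 2012). Tuning $\eta$ to one length $n$ gives
$$R_I\le\sqrt{n(\ln(NT)+1)/2}\qquad\text{for } I\subseteq[1,T],\ |I|=n.\tag{2}$$

Our bounds are expressed through a large deviations function. Let $P$ and $Q$ range over the distributions of a pair of bits $(X,Y)$, and write $P_X,Q_X$ for the marginals of $X$. Define
$$D(\sigma,\tau):=\max\big\{\mathbb E_Q[X-Y]\ :\ \mathbb E_PX=\mathbb E_PY,\ \ \mathrm{KL}(Q_X\|P_X)\le\sigma,\ \ \mathrm{KL}(Q\|P)\le\tau\big\}$$
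and, for $s\ge0$,
$$F(n,s):=nD\Big(\frac sn,\frac{s+\ln N}{n}\Big),\qquad G(n,s):=\sqrt{\frac{ns}2}+\sqrt{\frac{n(s+\ln N)}2}.$$
We set $F(n,\infty):=n$. Note that $\Gamma(n,T)=G(n,\tfrac12\ln(T/n))$.

Think of $X$ as the loss of an expert whom Learner trusts, and of $Y$ as the loss of an equally good rival. Then $F(n,s)$ is roughly the largest lead that some rival can gain in $n$ trials with probability $e^{-s}$. The trusted expert has one chance to be unlucky, while the rivals have about $N$ chances to be lucky. This is why there are two constraints.

**Lemma 1** *The following hold for $n\ge1$, finite $s\ge0$ and $\delta>0$.*

*(a) $F$ is nondecreasing in $n$ and $s$, concave in $s$, and at most $n$. It equals $n$ for $s\ge n\ln2$.*

*(b) $\big(1-\frac{s+\ln N}{n}\big)G(n,s)\le F(n,s)\le G(n,s)$.*

*(c) $F(n,s+\delta)-F(n,s)\le3\delta\sqrt{n/(s+\delta)}$.*

The algorithm takes its parameters from the dual of the program defining $D$.

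**Lemma 2** *For $n\ge1$ and $1\le s<\infty$ there are $\eta,\theta>0$ and $\Lambda,\kappa\ge0$ such that*
$$e^{\theta b}\big(1-m+me^{-\eta}\big)^{\theta/\eta}\le e^{\Lambda}\big(1+\kappa(b-m)\big)\qquad\text{for all }b,m\in[0,1],\tag{3}$$
$$\frac{\ln N}{\eta}+\frac{s+n\Lambda}{\theta}\le F(n,s)+1,\qquad\text{and}\qquad\frac1\theta\le4\sqrt n.\tag{4}$$

Both lemmas are proved in Appendix A. We can now define the counterparts of the Fixed Share bounds.

**Definition 3** *A* rate sequence *is a sequence $\alpha=(\alpha_1,\alpha_2,\dots)$ of nonnegative reals. With $\alpha(I):=\sum_{t\in I}\alpha_t$, put*
$$s_\alpha(I):=\max\Big\{0,\ \ln\frac{\sqrt{|I|}}{\alpha(I)}\Big\}\in[0,\infty],\qquad\Phi_\alpha(I):=\max\big\{\alpha(I),\ F(|I|,s_\alpha(I))\big\}.$$

Intuitively, $\alpha_t$ is the regret that Learner is prepared to spend in trial $t$ on insurance against a change of leader. Spending more makes the first term of $\Phi_\alpha$ larger and the second smaller.

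## 3. An Algorithm for Every Rate Sequence

For $I=[t_1,t_2]$ write $\lambda_I:=\ln\ln(8Nt_2/|I|)$, which is at least 1. This section proves the following upper bound.

**Theorem 4** *For every $N\ge2$ and every rate sequence $\alpha$ there is an algorithm for Protocol 1 such that, for all data and all intervals $I$,*
$$R_I\le\Phi_\alpha(I)+C\sqrt{|I|}\left(1+\frac{\lambda_I}{\sqrt{s_\alpha(I)+\lambda_I}}\right).$$
*In particular, $R_I\le\Phi_\alpha(I)+C\sqrt{|I|\lambda_I}$.*

We first show how to serve a prescribed family of intervals, and then choose the family.

### 3.1 Restarts in Layers

A *plan* is a family of intervals $J$, each with a number $s_J\in[1,\infty)$, such that every trial lies in finitely many of them. Repetitions are allowed. Each planned $J$ receives the parameters $\eta_J,\theta_J,\Lambda_J,\kappa_J$ that Lemma 2 provides for $(|J|,s_J)$. It also runs its own copy of exponential weights. In trial $t\in J$ this copy proposes the probability vector $h^J$ with
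$$h^J_i\propto\exp\Big(-\eta_J\sum_{t'\in J,\ t'<t}\ell^i_{t'}\Big).$$

*Layer* $k\ge0$ manages the planned intervals with $2^k\le|J|<2^{k+1}$. It receives a probability vector from layer $k+1$, modifies it by Algorithm 1, and passes the result on. A layer with no active interval changes nothing. The highest active layer receives the uniform vector, and Learner plays the output of layer 0.

---
**Algorithm 1** One layer in trial $t$. Sums run over the layer's intervals that contain $t$.

**Input:** a probability vector $x$

1. For each $J$ that starts at $t$, set $w_J:=e^{-s_J}$.
2. Put $\beta_J:=\kappa_Jw_J/\theta_J$ and $B:=\sum_J\beta_J$. Output
$$x':=\max\{0,1-B\}\,x+\frac{\sum_J\beta_Jh^J}{\max\{1,B\}}.$$
3. Observe $\ell_t$, and put $b_t:=\langle x,\ell_t\rangle$, $b'_t:=\langle x',\ell_t\rangle$ and $m^J_t:=\langle h^J,\ell_t\rangle$. Let $c_t:=b_t$ if $B\le1$, and $c_t:=\min\{b_t,b'_t\}$ otherwise. Multiply each $w_J$ by $1+\kappa_J(c_t-m^J_t)$.
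4. Let $z_t$ be the least $z\ge0$ with $\sum_Jw_Je^{-\theta_Jz}\le1$. Multiply each $w_J$ by $e^{-\theta_Jz_t}$.
5. Discard the intervals that end at $t$.

---

The weights $w_J$ stay positive by (3). For any interval $I$ define its *cost*
$$\Delta(I):=4\sum_{\substack{J\text{ planned, starting in }I\\ |J|<2|I|}}\sqrt{|J|}\,e^{-s_J}.$$
If $I$ is partitioned into intervals, their costs add up to at most $\Delta(I)$.

**Lemma 5** *Every planned interval $J$ has $R_J\le F(|J|,s_J)+22\sqrt{|J|}+\Delta(J)$.*

**Proof** Consider a layer $j$ and its capital $V:=\sum_{J'}w_{J'}/\theta_{J'}$. Step 3 changes $V$ by $\sum_{J'}\beta_{J'}(c_t-m_t^{J'})$. If $B\le1$, this equals $b_t-b_t'=c_t-b'_t$. If $B>1$, it equals $B(c_t-b'_t)$, which is at most $c_t-b'_t$ because $c_t\le b'_t$.

Step 4 decreases $V$ by at least $z_t$, since the derivative of $\sum_{J'}w_{J'}e^{-\theta_{J'}z}/\theta_{J'}$ is below $-1$ for $0\le z<z_t$. Steps 3 and 4 together thus increase $V$ by at most $c_t-z_t-b'_t$.

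By (4), step 1 adds at most $4\sqrt{|J'|}e^{-s_{J'}}$ for each new $J'$. Step 5 does not increase $V$. Between trials the weights sum to at most 1, so $0\le V\le6\cdot2^{j/2}$, again by (4). Summing over $t\in J$ gives
$$\sum_{t\in J}b'_t\le\sum_{t\in J}(c_t-z_t)+6\cdot2^{j/2}+4\sum_{\substack{J'\text{ in layer }j\\ \text{starting in }J}}\sqrt{|J'|}\,e^{-s_{J'}}.\tag{5}$$

Now consider the layer $k$ that manages $J$, and drop the index $J$ from the parameters. After step 4 of the last trial of $J$ we have $w_J\le1$. Hence, by (3),
$$0\ge-s_J+\sum_{t\in J}\Big(\theta(c_t-z_t)+\frac\theta\eta\ln\big(1-m^J_t+m^J_te^{-\eta}\big)-\Lambda\Big).$$
By convexity, $1-m_t^J+m_t^Je^{-\eta}\ge\sum_ih_i^Je^{-\eta\ell^i_t}$. The product of the right-hand sides over $t\in J$ telescopes to $\frac1N\sum_ie^{-\eta L^i_J}$. With (4) we obtain, in layer $k$,
$$\sum_{t\in J}(c_t-z_t)\le\min_iL^i_J+F(|J|,s_J)+1.\tag{6}$$

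In each layer $j<k$ we have $c_t-z_t\le b_t$, and $b_t$ is the loss of the output of layer $j+1$. So we may chain (5) for $j=0,\dots,k$ and finish with (6). Finally, $1+6\sum_{j\le k}2^{j/2}\le22\sqrt{|J|}$. ■

### 3.2 Choosing the Plan

Cutting an interval into dyadic pieces loses a constant factor. We therefore also plan intervals on a finer grid.

Say that $I=[t_1,t_2]$ has *type* $(k,d)$ if
$$2^k\le|I|<2^{k+1}\qquad\text{and}\qquad2^{k+d}\le t_2<2^{k+d+1}.$$
Here $k,d\ge0$. If $d\ge2$, then
$$2^{k+d-1}<t<2^{k+d+1}\qquad\text{for all }t\in I.\tag{7}$$
Put $M_d:=d+\lceil\ln N\rceil+110$ and $g:=\lceil2^k/M_d\rceil$. The *core* of $I$ is the union of those cells $(jg,(j+1)g]$, $j\ge1$, that are contained in $I$. The rest of $I$ consists of at most two intervals, of total length at most $2g$. A nonempty core therefore has length at least $|I|/3$.

The intervals with a given type and a given nonempty core form a finite class. From each class choose a *representative* $I^*$ that minimises $s_\alpha$. The plan consists of

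- the core of each representative $I^*$ with $s_\alpha(I^*)<\infty$, with the number $s_\alpha(I^*)+5\ln M_d$, where $(k,d)$ is the type of $I^*$;
- each dyadic interval $(j2^k,(j+1)2^k]$, for $j\ge1$ and $k\ge0$, with the number $1+\ln j$.

A window of length $2^{k+2}$ contains at most $4M_d+1$ multiples of $g$. Consequently,
$$\text{each trial lies in at most }25M_d^2\text{ representatives of type }(k,d).\tag{8}$$
For $d\le1$ the same number bounds the total count of representatives of type $(k,d)$, since they all lie in $[1,2^{k+2}]$.

Each trial $t$ lies in finitely many planned intervals. Indeed, a planned dyadic interval containing $t$ has $2^k<t$. A core containing $t$ satisfies (7) if $d\ge2$, and $2^k<tM_1$ if $d\le1$.

**Lemma 6** *For this plan, an interval $I$ of length $n$ and type $(k,d)$ has $\Delta(I)\le C\sqrt n+\alpha(I)/M_d$.*

**Proof** At most $1+n/2^j$ dyadic intervals of length $2^j$ start in $I$. By the bound on harmonic sums they contribute at most $4\cdot2^{j/2}(1+\ln(1+n/2^j))$. The sum of these terms over $2^j<2n$ is at most $C\sqrt n$.

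Now take a core that occurs in $\Delta(I)$, with representative $I^*$ of type $(k',d')$. Then $|I^*|<6n$, and by the definition of $s_\alpha$ the core contributes at most
$$4M_{d'}^{-5}\min\big\{\sqrt{|I^*|},\ \alpha(I^*)\big\}.$$

First consider the representatives with $I^*\not\subseteq I$ or $d'\le1$. In the former case $I^*$ contains an endpoint of $I$. By (8) and the remark after it, there are at most $50M_{d'}^2$ such representatives of each type. Together they contribute at most
$$C\sum_{2^{k'}<6n}2^{k'/2}\sum_{d'\ge0}M_{d'}^{-3}\le C\sqrt n.$$

The remaining representatives have $I^*\subseteq I$ and $d'\ge2$. For a given $d'$, (7) and (8) show that each trial lies in at most $50M_{d'}^2$ of them. Their values $\alpha(I^*)$ thus add up to at most $50M_{d'}^2\alpha(I)$. Moreover, $d'\ge d-1$. This is trivial for $d\le1$, and otherwise follows from $k'\le k$ and (7) applied to $I$. The total contribution is therefore at most
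$$200\,\alpha(I)\sum_{m\ge M_d-1}m^{-3}\le\frac{100\,\alpha(I)}{(M_d-2)^2}\le\frac{\alpha(I)}{M_d}.\qquad■$$

**Proof of Theorem 4** Let $I=[t_1,t_2]$ have length $n$ and type $(k,d)$. Write $M:=M_d$ and $s:=s_\alpha(I)$. If $s=\infty$, then $R_I\le n\le\Phi_\alpha(I)$, so assume $s<\infty$.

Suppose that $I$ is partitioned into planned intervals $J$ and possibly the single trial 1. Lemmas 5 and 6 give
$$R_I\le\sum_J\Big(F(|J|,s_J)+22\sqrt{|J|}\Big)+C\sqrt n+\frac{\alpha(I)}M.\tag{9}$$
A subinterval of $I\setminus\{1\}$ of length $m$ splits into planned dyadic intervals, at most two of each length $2^j\le m$. Each of them has $s_J+\ln N\le1+\ln(Nt_2/2^j)\le M+\ln(n/2^j)$. By Lemma 1(b), their terms in (9) add up to at most
$$C\sqrt{m\big(M+\ln(n/m)\big)}.\tag{10}$$

We use two partitions. The first has only dyadic pieces, and yields
$$R_I\le C\sqrt{nM}+\alpha(I)/M.\tag{11}$$

The second uses the core of $I$, if it is nonempty, and dyadic pieces for the rest. The core is planned with a number at most $s+5\ln M$. If $g=1$, the rest is at most trial 1. If $g\ge2$, the rest has length at most $2g\le4n/M$, and for such lengths (10) is at most $C\sqrt n$. By Lemma 1(a,c),
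$$R_I\le F(n,s)+15\ln M\sqrt{\frac n{s+5\ln M}}+C\sqrt n+\frac{\alpha(I)}M.\tag{12}$$

Average (11) and (12) with weights $1/M$ and $1-1/M$. The main terms become $(1-1/M)F(n,s)+\alpha(I)/M\le\Phi_\alpha(I)$. The other terms have the required form because $\ln M\le C\lambda_I$. ■

**Discussion.** Several ingredients of the algorithm are familiar. Restarted copies and geometric covers are used by Hazan and Seshadhri (2009), György et al. (2012) and Daniely et al. (2015). Keeping very small regret to one baseline was studied by Even-Dar et al. (2008) and Sani et al. (2014). Kapralov and Panigrahy (2011) and Daniely and Mansour (2019) stack such combiners by time scale. Step 3 is a Prod update (Cesa-Bianchi et al., 2007), and step 4 is a multi-scale entropic projection (Bubeck et al., 2019; Chen et al., 2021).

The sharp constant comes from (3), which analyses the combiner and the restarted copy together. The copy has its largest regret per trial when its loss $m$ is near $1/2$, while the combiner is most exposed when $m$ is near 0 or 1. Adding their separate regret bounds would charge for both cases at once.

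## 4. The Adaptive Regret of an Arbitrary Algorithm

We now show that the guarantees $\Phi_\alpha$ account for everything that can be achieved, up to the error term of Theorem 4. Section 4.1 proves the lower bound, and Sections 4.2–4.4 apply it.

### 4.1 Every Algorithm Has a Rate Sequence

We need random data on which all experts are equally good, but some rival occasionally overtakes expert 1 by a wide margin. They are constructed in Appendix B.

**Lemma 7** *For all $N\ge2$, $n\ge1$ and finite $s\ge0$ there are i.i.d. vectors $\ell_1,\dots,\ell_n\in\{0,1\}^N$, with all coordinates of equal mean, such that $Z:=\max_i\sum_{t=1}^n(\ell^1_t-\ell^i_t)$ satisfies*
$$\Pr\big(Z\ge F(n,s)-11\sqrt n\big)\ge e^{-s}/30.$$

As in the mix-loss argument of Adamskiy et al. (2016, Theorem 8), we will extend data that are nearly worst-case for the given algorithm.

**Theorem 8** *Let $\phi$ be the worst-case adaptive regret of any algorithm for Protocol 1. There is a rate sequence $\alpha$ such that, for all intervals $I$,*
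$$\phi(I)\ge\alpha(I),\tag{13a}$$
$$\phi(I)\ge F(|I|,s_\alpha(I))-41\sqrt{|I|}.\tag{13b}$$

**Proof** Let $A(t)$ be the supremum of $R^1_{[1,t]}$ over all data, with $A(0):=0$. Put $\alpha_t:=A(t)-A(t-1)$. Appending a zero loss vector shows that $\alpha_t\ge0$. Fix $I=[t_1,t_2]$, of length $n$. Since $A(t_2)\le A(t_1-1)+\phi(I)$, we have (13a).

For (13b), fix any data before $t_1$ and any finite $s\ge0$, and continue on $I$ with the data of Lemma 7. All experts have the same expected loss in each trial of $I$, so
$$\mathbb E R^1_I=0,\qquad\text{while}\qquad R^1_I+Z=R_I\le\phi(I).\tag{14}$$

Suppose that $\phi(I)\le F(n,s)-41\sqrt n$. On the event of Lemma 7, (14) forces $R^1_I\le-30\sqrt n$. Let $r$ be the largest of the finitely many possible values of $R_I^1$. Then $r\ge0$ and
$$0=\mathbb ER^1_I\le r-30\sqrt n\cdot e^{-s}/30.$$
Thus any data before $t_1$ have a continuation with $R^1_I\ge\sqrt ne^{-s}$. Taking the supremum over the earlier data gives $\alpha(I)\ge\sqrt ne^{-s}$, that is, $s\ge s_\alpha(I)$.

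It follows that $\phi(I)>F(n,s)-41\sqrt n$ whenever $0\le s<s_\alpha(I)$. If $s_\alpha(I)>0$, we obtain (13b) by letting $s$ increase to $s_\alpha(I)$, since $F(n,\cdot)$ is continuous on $[0,\infty]$ by Lemma 1.

If $s_\alpha(I)=0$, use the data for $s=0$. By (14), $\phi(I)\ge\mathbb EZ$. Changing one loss vector changes $Z$ by at most 2, so $\operatorname{Var}Z\le n$ by the bounded differences form of the Efron–Stein inequality. Lemma 7 and Chebyshev's inequality now give $\mathbb EZ\ge F(n,0)-11\sqrt n-\sqrt{30n}$. ■

Theorems 4 and 8 together describe the realisable guarantees. No regularity of the guarantee is assumed.

**Corollary 9** *If $\phi$ is realisable, then some rate sequence $\alpha$ satisfies $\phi(I)\ge\Phi_\alpha(I)-41\sqrt{|I|}$ for all $I$. Conversely, if such an $\alpha$ exists, then the algorithm of Section 3 realises the guarantee $\phi(I)+C\sqrt{|I|\lambda_I}$.*

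### 4.2 The Optimal Strongly Adaptive Regret

The rate $\alpha_t=t^{-1/2}$ plays the role that $1/t$ plays for mix loss.

**Corollary 10** *Let $N\ge2$.*

*(a) There is an algorithm such that, on every interval $I=[t_1,t_2]$ of length $n$,*
$$R_I\le\Gamma(n,t_2)+C\sqrt{n\ln\ln8N}.$$

*(b) Suppose that an algorithm has worst-case regret at most $K\sqrt T$ on $[1,T]$, where $K\ge1$. For every $n$ with $(\ln NT)^{3/2}\le n\le T$, some interval $I\subseteq[1,T]$ of length $n$ has worst-case regret at least*
$$\Gamma(n,T)-C\sqrt{n\ln2K}.$$

**Proof** (a) Take $\alpha_t=t^{-1/2}$ and put $s:=\frac12\ln(t_2/n)$. Then $n/\sqrt{t_2}\le\alpha(I)\le2n/\sqrt{t_2}\le2\sqrt n$, so $s-\ln2\le s_\alpha(I)\le s$. By Lemma 1, $\Phi_\alpha(I)\le\Gamma(n,t_2)+2\sqrt n$.

For the error term, note that $\lambda_I=\ln(2s+\ln8N)$ lies between $\ln\ln 8N$ and $\ln(1+s)+\ln\ln8N$. Also $s_\alpha(I)+\lambda_I\ge\max\{s,\lambda_I\}$ and $\ln(1+s)\le\sqrt s$. Hence $\lambda_I/\sqrt{s_\alpha(I)+\lambda_I}\le1+\sqrt{\ln\ln8N}$, and Theorem 4 gives the claim.

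(b) Take $\alpha$ from Theorem 8 and put $s:=\frac12\ln(T/n)$. By (13a), $\alpha([1,T])\le K\sqrt T$. There are at least $T/(2n)$ disjoint intervals of length $n$ in $[1,T]$, so one of them has $\alpha(I)\le2Kn/\sqrt T$. For this interval $s_\alpha(I)\ge s-\ln2K$. By (13b) and Lemma 1(a,c), its worst-case regret is at least
$$F(n,s)-3\sqrt{n\ln2K}-41\sqrt n.$$
Finally, Lemma 1(b) gives $G(n,s)-F(n,s)\le(\ln NT)^{3/2}\sqrt{2/n}\le\sqrt{2n}$. ■

For $K=O(\sqrt{\ln N})$ the two error terms have the same order. This proves the claims made about (1).

On the intervals $[1,t]$, part (a) reads $\sqrt{t\ln N/2}+O(\sqrt{t\ln\ln8N})$. This special case is a recent anytime bound of Cai et al., as reported by Calder and Drenska (2026). For two experts and a single interval, the exact trade-off between the regrets to the two experts is due to Koolen (2013).

### 4.3 The Fixed Share Bounds Cannot Hold Together

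By (2), regret of about $\sqrt{n\ln(NT)/2}$ is achievable for any one length $n$. Let $c(N,T)$ be the infimum of the factors $c$ for which a single algorithm has $R_I\le c\sqrt{|I|\ln(NT)/2}$ on all $I\subseteq[1,T]$.

**Corollary 11** *If $T\to\infty$ and $\ln N/\ln T\to\nu\in[0,\infty)$, then*
$$c(N,T)\to\frac{1+\sqrt{1+2\nu}}{\sqrt{2+2\nu}}>1.$$
*In particular, the limit for fixed $N$ is $\sqrt2$.*

**Proof** For the upper bound use Corollary 10(a) and $\ln(t_2/n)\le\ln T$. For the lower bound we may assume $c\le2$. Apply Corollary 10(b) with $K=2\sqrt{\ln NT}$ and $n=\lceil(\ln NT)^{3/2}\rceil$. Both bounds on the regret equal $\big(\frac12(1+\sqrt{1+2\nu})+o(1)\big)\sqrt{n\ln T}$. ■

### 4.4 Sacrificing Long Intervals

Adamskiy et al. (2016, Section 4.3) ask whether giving up early intervals helps on late ones. In the Hedge setting one can profitably give up long intervals, and our theorems determine by how much.

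**Corollary 12** *Fix $N$ and $\gamma\in(\frac12,1)$. There is an algorithm with regret $O(T^\gamma)$ on $[1,T]$ for all $T$, and with*
$$R_I\le\sqrt{n\ln(t_2^{2-2\gamma}/n)}+O\big(\sqrt{n\lambda_I}\big)$$
*on every $I=[t_1,t_2]$ of length $n\le t_2^{2-2\gamma}$. Conversely, suppose that an algorithm has worst-case regret $O(T^\gamma)$ on $[1,T]$, and that $(\ln NT)^{3/2}\le n\le T^{2-2\gamma}$. Then some subinterval of $[1,T]$ of length $n$ has worst-case regret at least $\sqrt{n\ln(T^{2-2\gamma}/n)}-O(\sqrt n)$.*

**Proof** For fixed $N$ we have $G(n,s)=\sqrt{2ns}+O(\sqrt n)$. For the first claim apply Theorem 4 with $\alpha_t=t^{\gamma-1}$, for which $nt_2^{\gamma-1}\le\alpha(I)\le2nt_2^{\gamma-1}$. For the second, the argument of Corollary 10(b) finds an interval with $\alpha(I)=O(nT^{\gamma-1})$. It then applies unchanged with $s=\frac12\ln(T^{2-2\gamma}/n)$. ■

**Remark.** Giving up the intervals $[1,t]$ can help under mix loss too, so Lemma 17 of Adamskiy et al. (2016) needs an extra hypothesis. That lemma asserts that a guarantee realisable for all $t_1\ge T_0$ becomes realisable everywhere after adding a constant. Take $\phi(1,t_2)=\ln N$, and $\phi(t_1,t_2)=\ln(Nt_2)$ for $t_1\ge2$. Their Corollary 6 realises $\phi$ for $t_1\ge2$. If $\phi+c$ were realisable, their Corollary 13 would give $c\ge\sum_{t\ge2}(N-1)e^{-c}/(Nt)=\infty$. Their other results do not rely on this lemma, and neither do ours.

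## 5. Conclusion

In the Hedge setting, as under mix loss, one sequence of rates describes what an algorithm can guarantee on all intervals. The rates can be read off from the growth of its classical regret. The description is accurate up to an additive $O(\sqrt{n\ln\ln(8Nt_2/n)})$, which suffices to identify (1) as the optimal strongly adaptive regret in the range of Corollary 10.

**Open problem.** The mix-loss theorem is exact, whereas ours has an error term. We do not know whether the iterated logarithm in Theorem 4 is necessary. Removing it would characterise the realisable guarantees up to $O(\sqrt n)$, uniformly in $N$.

## Appendix A. Properties of the Function $F$

We use Pinsker's inequality, which bounds total variation by $\sqrt{\mathrm{KL}/2}$. We also use the Gibbs variational formula $\max_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}=\ln\mathbb E_Pe^f$.

Since KL is lower semicontinuous and jointly convex, the maximum defining $D$ is attained and $D$ is concave. It is also nondecreasing in both arguments, and $D(0,0)=0$.

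**Proof of Lemma 1** Put $\sigma:=s/n$ and $\tau:=(s+\ln N)/n$.

(a) Monotonicity and concavity follow from the properties of $D$ just listed, and clearly $D\le1$. For $s\ge n\ln2$, take $P$ uniform on $\{(1,0),(0,1)\}$ and $Q$ concentrated on $(1,0)$.

(b) Write $\mathbb E_Q[X-Y]=(\mathbb E_QX-\mathbb E_PX)+(\mathbb E_PY-\mathbb E_QY)$. Pinsker's inequality gives $D(\sigma,\tau)\le\sqrt{\sigma/2}+\sqrt{\tau/2}$ for arbitrary arguments, which is the upper bound.

For the lower bound we may assume $\tau<1$. Put $\beta:=(1-\tau)\sqrt{2\tau}\le1$ and $\rho:=\sqrt{\sigma/\tau}$. Under $P$, let $Y$ be a fair bit, and let $X$ differ from $Y$ with conditional probability $(1+\rho)/2$. Under $Q$, keep the law of $X$ given $Y$, and let $Q(Y=0)=(1+\beta)/2$. Then $Q(X=1)=(1+\rho\beta)/2$ and
$$\mathbb E_Q[X-Y]=(\rho\beta+\beta)/2=(1-\tau)\big(\sqrt{\sigma/2}+\sqrt{\tau/2}\big).$$
The divergence of a bit with mean $(1+x)/2$ from a fair bit is $\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac{x^2}2+\frac{x^4}4$. The two divergences are therefore at most $\sigma(1-\tau)^2(1+\tau)\le\sigma$ and $\tau(1-\tau)^2(1+\tau)\le\tau$.

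(c) Let $(P,Q)$ be feasible for $D(\sigma,\tau)$, and put $\mu_x:=\min\{P_X(x),Q_X(x)\}$. Define
$$Q'(x,y):=\mu_xQ(y\mid x)+(P_X(x)-\mu_x)P(y\mid x).$$
Then $Q'_X=P_X$, and $\mathrm{KL}(Q'\|P)\le\tau$ by convexity and the chain rule. The total variation between $Q$ and $Q'$ is at most $1-\mu_0-\mu_1\le\sqrt{\sigma/2}$. Hence $D(\sigma,\tau)\le D(0,\tau)+2\sqrt{\sigma/2}$.

The concave function $D(0,\cdot)$ is subadditive, so $D(0,\tau)\le D(0,\tau-\sigma)+\sqrt{\sigma/2}$. Thus $F(n,s)-F(n,0)\le3\sqrt{ns}$ for all $s$. By concavity,
$$F(n,s+\delta)-F(n,s)\le\frac\delta{s+\delta}\big(F(n,s+\delta)-F(n,0)\big)\le3\delta\sqrt{\frac n{s+\delta}}.\qquad■$$

**Proof of Lemma 2** Let $(y_1,y_2)$ be a supergradient of $D$ at the interior point $(\sigma,\tau)=(s/n,(s+\ln N)/n)$. Both coordinates are nonnegative. Put $y_0:=D(\sigma,\tau)-y_1\sigma-y_2\tau$. For all $P$ with $\mathbb E_PX=\mathbb E_PY$ and all $Q\ll P$,
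$$\mathbb E_Q[X-Y]-y_1\mathrm{KL}(Q_X\|P_X)-y_2\mathrm{KL}(Q\|P)\le y_0.\tag{15}$$
Taking $Q=P$ shows that $y_0\ge0$. The supergradient inequality also gives $(y_1+y_2)s\le F(n,s)-F(n,0)\le3\sqrt{ns}$, so $y_1+y_2\le3\sqrt n$. Define
$$\frac1\eta:=y_2+\frac1{s+\ln N},\qquad\frac1\theta:=y_1+\frac1\eta,\qquad\Lambda:=\theta y_0.$$
Substitution gives both parts of (4).

Inequality (15) remains true when $y_2$ is increased to $1/\eta$. By the chain rule, the divergence of the $X$-marginals then has coefficient $1/\theta$, and the conditional divergence has coefficient $1/\eta$. Maximising first over $Q(\cdot\mid X)$ and then over $Q_X$ by the Gibbs formula, we get
$$\mathbb E_P\Big[\big(\mathbb E_P[e^{\eta(X-Y)}\mid X]\big)^{\theta/\eta}\Big]\le e^\Lambda.\tag{16}$$

Let $f(b,m):=e^{\theta b-\Lambda}(1-m+me^{-\eta})^{\theta/\eta}-1$. Given $m_0\in(0,1]$ and $m_1\in[0,1)$, choose $P$ with $P(Y=1\mid X=x)=m_x$ and $P_X(1)(1-m_1)=P_X(0)m_0$. Then $\mathbb E_PX=\mathbb E_PY$, and (16) becomes
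$$\frac{f(1,m_1)}{1-m_1}\le\frac{-f(0,m_0)}{m_0}.$$
Let $\kappa$ be the infimum of the right-hand side over $m_0$. It is nonnegative because $\Lambda\ge0$. Then $f(b,m)\le\kappa(b-m)$ for $b\in\{0,1\}$ and all $m\in[0,1]$, the missing endpoints following by continuity. Since $f$ is convex in $b$, the inequality extends to all $b\in[0,1]$. This is (3). ■

## Appendix B. Data for the Lower Bound

The usual lower bounds on large deviations lose a subexponential factor in probability. The next lemma trades that factor for a shift of order $\sqrt n$.

**Lemma 13** *Let $S$ be the sum of at most $n$ bits, where $n\ge1$. Let $P$ and $Q$ be product distributions of these bits with $\mathrm{KL}(Q\|P)\le k<\infty$. Then $P(S\ge\mathbb E_QS-3\sqrt n)\ge e^{-k-1}$.*

**Proof** It suffices to prove the bound $e^{-k}$ for $k>1$, since we may then replace $k$ by any number in $(\max\{k,1\},k+1]$, or pass to the limit if $k=0$.

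Put $r:=1-1/\sqrt k$. Let $Q'$ be the product distribution whose marginals mix those of $Q$ and $P$ with weights $r^2$ and $1-r^2$. By convexity, $\mathrm{KL}(Q'\|P)\le r^2k$. Pinsker's inequality for each bit and the Cauchy–Schwarz inequality give $|\mathbb E_QS-\mathbb E_PS|\le\sqrt{nk/2}$. As $1-r^2\le2/\sqrt k$, it follows that $\mathbb E_{Q'}S\ge\mathbb E_QS-\sqrt{2n}$.

On the $P$-support of $S$ define $f(j):=-\ln P(S\ge j)$, and interpolate linearly. A sum of independent bits has a log-concave distribution, and hence log-concave tails. So $f$ is convex and nondecreasing. Also $P(f(S)\ge x)\le e^{-x}$ for all $x\ge0$, whence $\ln\mathbb E_Pe^{rf(S)}\le-\ln(1-r)\le r/(1-r)$. By Jensen's inequality and the Gibbs formula,
$$f(\mathbb E_{Q'}S)\le\mathbb E_{Q'}f(S)\le\frac1r\Big(r^2k+\frac r{1-r}\Big)=k.$$
Thus $P(S\ge\lfloor\mathbb E_{Q'}S\rfloor)\ge e^{-k}$. Finally, $\sqrt{2n}+1\le3\sqrt n$. ■

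**Proof of Lemma 7** Let $(P,Q)$ attain the maximum in $F(n,s)$. In each trial draw $\ell^1_t$ from $P_X$. Given its value $x$, draw $\ell^2_t,\dots,\ell^N_t$ independently from $P(\cdot\mid X=x)$. All coordinates have the same mean. Conditional laws given null events may be chosen arbitrarily. Put
$$q:=Q_X(1),\qquad k_1:=n\,\mathrm{KL}(Q_X\|P_X),\qquad k_2:=n\,\mathrm{KL}(Q\|P)-k_1,$$
so that $k_1\le s$ and $k_1+k_2\le s+\ln N$.

Let $n_1$ be the total loss of expert 1. By Lemma 13, $n_1\ge nq-3\sqrt n$ with probability at least $e^{-k_1-1}$. Condition on any losses of expert 1 for which this holds. The leads $Z_i:=\sum_t(\ell^1_t-\ell^i_t)$, $i\ge2$, are then independent. Each is distributed as a difference of independent binomials,
$$\mathrm{Bin}(n_1,u)-\mathrm{Bin}(n-n_1,v),\qquad u:=P(Y=0\mid X=1),\quad v:=P(Y=1\mid X=0).$$

Put $j_1:=\lfloor nq\rfloor$, $j_0:=\lfloor n(1-q)\rfloor$ and $Z^*:=\mathrm{Bin}(j_1,u)-\mathrm{Bin}(j_0,v)$. Since $n_1\ge j_1-3\sqrt n$ and $n-n_1\le j_0+3\sqrt n+1$, each $Z_i$ stochastically dominates $Z^*-6\sqrt n-1$.

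The variable $Z^*+j_0$ is a sum of at most $n$ independent bits. Replacing $u$ and $v$ by their counterparts under $Q$ costs divergence at most $k_2$, by the chain rule. It moves the mean of $Z^*$ to at least $n\mathbb E_Q[X-Y]-1=F(n,s)-1$. By Lemma 13, each rival therefore has
$$Z_i\ge F(n,s)-9\sqrt n-2\ge F(n,s)-11\sqrt n$$
with conditional probability at least $e^{-k_2-1}$.

There are at least $N/2$ rivals, so one of them succeeds with conditional probability at least $\frac12\min\{1,Ne^{-k_2-1}/2\}$. The unconditional probability is at least
$$\frac1{4e^2}\min\big\{e^{-k_1},\ Ne^{-k_1-k_2}\big\}\ge\frac{e^{-s}}{30}.\qquad■$$
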